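# EMERGENCE IN LINEAR REGRESSION UNDER COVARIATE SHIFT: A VIEW FROM THE SOURCE LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of a model on a downstream task can stay flat as the training set grows and then collapse. This paper determines when such emergence is statistically possible in linear regression with Gaussian source covariates, an ellipsoidal constraint and an arbitrary target. First, we compute the minimax target risk up to a factor 20 and a shift of three samples, with no condition on the spectrum, the dimension or the noise level. The main tool is a two-sided matrix inequality: the usual deterministic equivalent of the posterior covariance is never wrong by more than three samples. Second, we characterize all source and target learning curves. At signal-to-noise ratio $\rho$, the largest possible drop between sample sizes $n$ and $n+\Delta$ is a factor of order $1+\rho\Delta^2/n^2$. Third, we determine the risk of the best one-pass linear gradient method. Three properties of a source turn out to be equivalent: its loss never collapses within a doubling of $n$, no target risk does so, and preconditioned SGD is minimax optimal for every target.

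## 1 INTRODUCTION

Models are trained on one distribution and evaluated on many others. The source loss often follows a smooth scaling law, while some target tasks improve abruptly (Wei et al., 2022). It is debated whether these jumps are artifacts of the metric (Schaeffer et al., 2023), and whether the source loss predicts them (Du et al., 2024; Brandfonbrener et al., 2024).

Our starting point is the analysis of SGD under covariate shift in Anonymous (n.d.). That paper asks when SGD is minimax optimal. Its Appendix D also proposes linear regression as a model of emergence, and gives an example whose target risk is a plateau followed by a power law. This suggests a general question:

*Which target learning curves can accompany a given source, and how abruptly can they fall?*

The bounds in that paper cannot answer it. Its lower bound depends on the noise variance, while its upper bound depends on the noise plus the signal. They separate at high signal-to-noise ratio, which is the only regime where abrupt transitions occur. Moreover, any analysis that loses a constant factor in the sample size cannot see a transition of width $o(n)$.

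We answer the question for Gaussian covariates in three steps.

(1) Section 4 gives the minimax target risk to within three samples. Every target risk is, up to constants and a bounded shift, a concave function of the source loss divided by $n$.

(2) Section 5 identifies all attainable source curves, all target curves attainable from a given source, and the sharp threshold for emergence.

(3) Section 6 shows that the best SGD-type method obeys the same law with a smaller effective sample size. It is optimal for all targets exactly when no target risk can collapse. Thus the two questions of Anonymous (n.d.) have a common answer once preconditioning is allowed.

## 2 RELATED WORK

**Minimax Risk under Covariate Shift.** The formula (3) below goes back to Pinsker (1980) in the commuting case. Lei et al. (2021), Liu et al. (2025) and Anonymous (n.d.) develop it for covariate shift. The closest result is due to Pathak et al. (2024). For any random design, they show that the minimax risk is comparable to the largest Bayes risk over a family of Gaussian priors. We use their reduction. It leaves a supremum of expectations of random matrix inverses, and our contribution is to evaluate it. Recent work on nonparametric shift (Zamolodtchikov, 2026) and on transfer scaling laws (Shabanzadeh et al., 2026) concerns rates in structured families.

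**Learning Curves and Deterministic Equivalents.** For a fixed prior, the fixed-point equation (5) is classical (Tse and Hanly, 1999). Both of our effective sample sizes have fixed-prior counterparts among the approximations of Sollich and Halees (2002). Canatar et al. (2021) and Tripuraneni et al. (2021) treat shift asymptotically. Non-asymptotic equivalents (Dereziński et al., 2020; Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024) allow non-Gaussian features, but their errors are small only under conditions on the regularization or the spectrum. Dereziński and Rebrova (2024) relate expected Gaussian projections to the residual error. Gao et al. (1998) found the exact law of the relevant quadratic form for *complex* Gaussians. To our knowledge, the unconditional two-sided bound in Theorem 1 is new.

## 3 PROBLEM FORMULATION AND PRELIMINARIES

**Notations.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|w\|_T^2=w^\top Tw$, and $\preceq$ for the Loewner order. The symbol $\asymp$ means equality up to constant factors.

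### 3.1 Linear Regression under Covariate Shift

We observe $n$ independent pairs with $x\sim N(0,S)$ and $y=\langle w,x\rangle+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ is independent of $x$. The rows of $X\in\mathbb R^{n\times d}$ are the covariates. The target distribution is arbitrary, with second moment $T\succeq0$. The parameter satisfies $\|w\|_M\le1$ for some $M\succ0$. A linear change of variables reduces to $M=I$, which we assume. No matrices need commute.

We take $\sigma>0$ and $S=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d>0)$. The signal-to-noise ratio is $\rho=\lambda_1/\sigma^2$. No constant below depends on $d$ or $\sigma$. The *target curve* and the *source loss* are
$$R^*_T(n)=\inf_{\hat w}\sup_{\|w\|\le1}\mathbb E\|\hat w-w\|_T^2,\qquad L^*(n)=\sigma^2+R^*_S(n). \tag{1}$$
Estimators may use $S$, $T$ and $\sigma$. Note that $R_T^*(0)=\|T\|$.

### 3.2 The Sequence-Model Risk

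For $F,H\succeq0$, let
$$C_F(H)=F^{1/2}(I+F^{1/2}HF^{1/2})^{-1}F^{1/2}=\min_A\big\{(I-AH)F(I-AH)^\top+AHA^\top\big\}. \tag{2}$$
The minimum is in the Loewner order and is attained at $A=C_F(H)$. For invertible $F$, this is the posterior covariance $(F^{-1}+H)^{-1}$. It is nondecreasing and concave in $F$, nonincreasing in $H$, and satisfies $C_{cF}(H)=cC_F(cH)$. Define
$$\Phi_T(s)=\max_{F\succeq0,\ \operatorname{tr}F\le1}\langle T,C_F(sS)\rangle . \tag{3}$$
The function $\varphi_T(s)=s\Phi_T(s)=\max_{\operatorname{tr}F\le s}\langle T,C_F(S)\rangle$ is concave and nondecreasing. Hence $\Phi_T$ is concave as a function of $1/s$, and
$$\Phi_T(s)/K\le\Phi_T(Ks)\le\Phi_T(s)\qquad(K\ge1). \tag{4}$$

Up to constants, Anonymous (n.d.) places $R_T^*(n)$ between $\Phi_T(n/\sigma^2)$ and $\Phi_T(n/(\sigma^2+\lambda_1))$. These can differ by a factor of order $1+\rho$.

### 3.3 The Clock

**Definition 1 (Clock).** For $F\succeq0$, put $\ell_F(s)=\sigma^2+\langle S,C_F(sS)\rangle$ and
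$$f_F(s)=s\,\ell_F(s)=\sigma^2s+\sum_j\frac{s\mu_j}{1+s\mu_j},\qquad t_F=f_F^{-1}, \tag{5}$$
where the $\mu_j$ are the eigenvalues of $F^{1/2}SF^{1/2}$. Similarly, put $\ell(s)=\sigma^2+\Phi_S(s)$, $f(s)=s\,\ell(s)$ and $t=f^{-1}$. We call $t$ the *clock* of the source. For $m\le0$ we set $t(m)=t_F(m)=0$.

Both $f_F$ and $f$ are increasing bijections of $[0,\infty)$. The clock is an effective sample size, and it does not depend on the target.

## 4 MINIMAX TARGET RISK AT EVERY NOISE LEVEL

**Theorem 1 (Three-Sample Inequality).** *For every $F\succeq0$ and $n\ge0$,*
$$C_F\big(t_F(n+3)\,S\big)\ \preceq\ \mathbb E\,C_F\big(X^\top X/\sigma^2\big)\ \preceq\ C_F\big(t_F(n-3)\,S\big).$$

There is no multiplicative constant and no remainder. Pairing with $T$ therefore locates the Bayes learning curve of every Gaussian prior and every target to within three samples. The proof rotates one column of the design against an independent Gaussian vector. This gives a Stein identity in which the only unknown term lies in $[0,1]$.

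**Theorem 2 (Minimax Risk).** *For every $T\succeq0$ and $n\ge0$,*
$$\tfrac1{20}\,\Phi_T\big(t(n+3)\big)\ \le\ R_T^*(n)\ \le\ \Phi_T\big(t(n-3)\big).$$

### 4.1 The Source Loss as Effective Noise

Write $\ell_m=\ell(t(m))$, so that $t(m)=m/\ell_m$ for $m\ge 0$. Taking $T=S$ in Theorem 2 gives
$$\ell_{n+3}/20\le L^*(n)\le\ell_{n-3}. \tag{6}$$
The clock can thus be read from the source loss.

**Corollary 3 (Loss-to-Loss Law).** *For every $T\succeq0$ and $n\ge6$,*
$$\frac1{30}\,\Phi_T\!\Big(\frac n{L^*(n+6)}\Big)\ \le\ R_T^*(n)\ \le\ 40\,\Phi_T\!\Big(\frac n{L^*(n-6)}\Big).$$

**Remark 1.** The effective noise consists of the label noise and the part of the source signal that has not yet been learned. By (4), a target can improve faster than $1/n$ only to the extent that the source loss falls.

## 5 EMERGENCE ANALYSIS

By (6), describing all source curves amounts to describing all clocks. Call an increasing function $\theta:[0,\infty)\to[0,\infty)$ with $\theta(0)=0$ *doubly convex* if both $\theta$ and $1/\theta$ are convex.

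**Theorem 4 (Source Curves).** *Every clock is doubly convex. Conversely, for every doubly convex $\theta$ and every $N\ge2$, there is a source whose clock satisfies*
$$\theta(n-1)\le t(n)\le4\,\theta(n+1)\qquad(1\le n\le N-1).$$

Now fix the source. Let $\mathcal B$ be the set of sums $\sum_{i\in I}1/\lambda_i$ over nonempty $I\subseteq\{1,\dots,d\}$. For a finite measure $\nu$ on $\mathcal B$, put
$$\Psi_\nu(s)=\int\min\{1,b/s\}\,d\nu(b).$$

**Theorem 5 (Target Curves).** *For every $T$ there is a $\nu$ with $\Psi_\nu\le\Phi_T\le4\Psi_\nu$. For every $\nu$ there is a diagonal $T$ with $\Psi_\nu/13\le\Phi_T\le5\Psi_\nu$.*

Up to universal constants and three samples, the target curves of a source are therefore exactly the sequences $\Psi_\nu(t(n))$.

**Corollary 6 (Scaling Laws).** *Let $\lambda_i\asymp i^{-a}$ with $a>0$, let $\sigma\le1$, and put $\theta(n)=\min\{n/\sigma^2,n^{1+a}\}$. On the range $4\le n\le cd$, for a small constant $c$, we have $L^*(n)\asymp\sigma^2+n^{-a}$. Up to constants, the target curves on this range are exactly the nonincreasing sequences $r(n)\ge0$ for which $\theta(n)r(n)$ is nondecreasing. The constants depend only on $a$ and those in $\lambda_i\asymp i^{-a}$.*

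Under a power law, plateaus of any length are possible, but a target exponent cannot exceed $1+a$.

### 5.1 The Threshold for Abrupt Emergence

**Theorem 7 (Emergence Threshold).** *Let $16\le\Delta\le n$ be integers.*

*(a) For every source and target,*
$$R_T^*(n)\le320\,\big(1+\rho\Delta^2/n^2\big)\,R_T^*(n+\Delta).$$

*(b) For every $\rho>0$ there are a source with this signal-to-noise ratio and a rank-one target such that*
$$R_T^*(0)=1,\qquad R_T^*(n)\ge\tfrac1{40},\qquad R_T^*(n+\Delta)\le\Big(1+\frac{\rho\Delta^2}{36n^2}\Big)^{-1}.$$

*(c) For every source, $L^*(n)\le20L^*(n+\Delta)+8(\Delta/n)L^*(0)$.*

So a plateau can end in a collapse within a window of relative width $\varepsilon$ if and only if $\rho\gg\varepsilon^{-2}$. This happens under squared loss and for the optimal estimator. By (c), the source loss cannot behave this way in a short window: before it collapses, it must already have fallen to $O(\varepsilon)$ times its initial value.

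## 6 SEPARATIONS FOR SGD-TYPE METHODS

**Definition 2 (Linear Gradient Method).** At step $k$, the method queries a point $v_k$ and receives $g_k=(\langle x_k,v_k\rangle-y_k)x_k$. The queries and the output have the form
$$v_k=\sum_{j<k}A_{kj}g_j,\qquad \hat w=\sum_{j\le n}B_jg_j,$$
with arbitrary deterministic matrices. Let $R_T^{\rm SGD}(n)$ be the infimum in (1) over these methods.

This class contains SGD started at zero with any step schedule, momentum, averaging and deterministic preconditioning. It contains both the accelerated method and the preconditioned estimator of Anonymous (n.d.).

The clock $t(n)$ solves $s\,\ell(s)=n$. Define a slower clock $\tau(n)\le t(n)$ by
$$\int_0^{\tau(n)}\ell(s)\,ds=n .$$

**Theorem 8 (Risk of the Best SGD-Type Method).** *For every $T\succeq0$ and $n\ge0$,*
$$\tfrac18\,\Phi_T\big(\tau(2n)\big)\ \le\ R_T^{\rm SGD}(n)\ \le\ \Phi_T\big(\tau(n/4)\big).$$
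*The method attaining the upper bound uses $T$ only in its final output.*

For a fixed source, with suprema over $n\ge0$ and $T\ne0$, define
$$K_{\rm src}=\sup_n\frac{L^*(n)}{L^*(2n+1)},\qquad K_{\rm tgt}=\sup_{n,T}\frac{R_T^*(n)}{R_T^*(2n+1)},\qquad K_{\rm sgd}=\sup_{n,T}\frac{R_T^{\rm SGD}(n)}{R_T^*(n)}.$$

**Theorem 9 (Equivalence).** *There is a universal constant $C$ such that $R_T^*(n)\le C\,R_T^{\rm SGD}(2n+1)$ for all $T$ and $n$. Moreover, with $\Lambda=40K_{\rm src}^4$,*
$$K_{\rm src}\le K_{\rm tgt}\le C\,K_{\rm sgd},\qquad K_{\rm sgd}\le20\,\Lambda^{6+\log_2\ln\Lambda}.$$

Each of the three quantities is thus bounded in terms of any other. If the minimax risk of a target drops by a factor $K$ within one doubling, then every SGD-type method is suboptimal there by a factor $K/C$.

**Remark 2 (Non-Gaussian Designs).** The upper bound in Theorem 8 holds, with $n/(\psi+1)$ in place of $n/4$, whenever $\mathbb E[xx^\top Axx^\top]\preceq\psi\operatorname{tr}(SA)S$ for all $A\succeq0$ and the noise is conditionally centered with variance at most $\sigma^2$. This is the problem class of Anonymous (n.d.), and for $\psi\ge3$ it contains our Gaussian model. By the proof of Theorem 9, its minimax risk is also of order $\Phi_T(t(n+3))$, with constants depending only on $\psi$ and $K_{\rm src}$.

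## 7 CONCLUSION

With Gaussian covariates, a single clock, the sample size divided by the source loss, drives the learning curve of every target. This determines which curves occur, how abrupt emergence can be, and when preconditioned SGD is optimal. The three-sample accuracy relies on rotation invariance, and we do not claim the law for a fixed non-Gaussian design. The results concern growth in sample size and do not address growth in model size.

## REFERENCES

Anonymous. Generalization analysis of SGD in linear regression under covariate shift: A view from preconditioning. Manuscript under review, n.d.

D. Brandfonbrener, N. Anand, N. Vyas, E. Malach, and S. Kakade. Loss-to-loss prediction: Scaling laws for all datasets. Preprint, 2024.

A. Canatar, B. Bordelon, and C. Pehlevan. Out-of-distribution generalization in kernel regression. *NeurIPS*, 2021.

C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.

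M. Dereziński, F. Liang, Z. Liao, and M. Mahoney. Precise expressions for random projections. *NeurIPS*, 2020.

M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM Journal on Mathematics of Data Science*, 2024.

Z. Du, A. Zeng, Y. Dong, and J. Tang. Understanding emergent abilities of language models from the loss perspective. *NeurIPS*, 2024.

H. Gao, P. Smith, and M. Clark. Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels. *IEEE Transactions on Communications*, 1998.

R. Gill and B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

Q. Lei, W. Hu, and J. Lee. Near-optimal linear regression under distribution shift. *ICML*, 2021.

Y. Liu, H. Zhang, Q. Chen, and C. Fang. Optimal algorithms in linear regression under covariate shift. arXiv:2502.09047, 2025.

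T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression. Preprint, 2024.

R. Pathak, M. Wainwright, and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Annals of Statistics*, 2024.

M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 1980.

R. Schaeffer, B. Miranda, and S. Koyejo. Are emergent abilities of large language models a mirage? *NeurIPS*, 2023.

Y. Shabanzadeh, D. Wu, and M. Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337, 2026.

P. Sollich and A. Halees. Learning curves for Gaussian process regression: Approximations and bounds. *Neural Computation*, 2002.

N. Tripuraneni, B. Adlam, and J. Pennington. Overparameterization improves robustness to covariate shift in high dimensions. *NeurIPS*, 2021.

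D. Tse and S. Hanly. Linear multiuser receivers: Effective interference, effective bandwidth and user capacity. *IEEE Transactions on Information Theory*, 1999.

J. Wei et al. Emergent abilities of large language models. *Transactions on Machine Learning Research*, 2022.

P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.

## A PROOFS OF THE RISK BOUNDS IN SECTION 4

### A.1 A Stein Identity

Let $n\ge1$, let $z,z_1,\dots,z_d$ be independent $N(0,I_n)$ vectors, and let $\mu_j\ge0$. Put
$$W=\sigma^2I+\sum_j\mu_jz_jz_j^\top,\qquad G=W^{-1},\qquad u=z^\top Gz.$$
Let $f_\mu$ be the function in (5) built from these $\mu_j$.

**Lemma 1.** *There is a random variable $\omega\in[0,1]$ such that*
$$\mathbb E\big[h(u)\,(n-f_\mu(u)-\omega)+2u\,h'(u)\big]=0 \tag{7}$$
*for every $h\in C^1[0,\infty)$ with $h$ and $h'$ of polynomial growth.*

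*Proof.* Since $G\preceq I/\sigma^2$, all expressions below are polynomially bounded in the Gaussian vectors. We may therefore differentiate under the expectation.

Fix $j$, and write $q_j=z^\top Gz_j$ and $r_j=z_j^\top Gz_j$. The rotation
$$(z,z_j)\mapsto(z\cos\alpha+z_j\sin\alpha,\ z_j\cos\alpha-z\sin\alpha)$$
preserves the joint law. Let a dot denote the derivative at $\alpha=0$. Then $\dot G=\mu_jG(zz_j^\top+z_jz^\top)G$, and so
$$\dot u=2q_j(1+\mu_ju),\qquad \dot q_j=(1+\mu_ju)r_j-u+\mu_jq_j^2 .$$
The derivative of $\mu_jq_jh(u)/(1+\mu_ju)$ has mean zero. Expanding it gives
$$\mathbb E\Big[h(u)\Big(\mu_jr_j-\frac{\mu_ju}{1+\mu_ju}-\frac{\mu_j^2q_j^2}{1+\mu_ju}\Big)+2\mu_jq_j^2h'(u)\Big]=0. \tag{8}$$
Gaussian integration by parts in $z$, applied to the vector field $\sigma^2h(u)Gz$, gives
$$\mathbb E\big[h(u)(\sigma^2\operatorname{tr}G-\sigma^2u)+2\sigma^2\|Gz\|^2h'(u)\big]=0. \tag{9}$$
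Sum (8) over $j$, add (9), and use
$$\sigma^2\operatorname{tr}G+\sum_j\mu_jr_j=\operatorname{tr}(GW)=n,\qquad \sigma^2\|Gz\|^2+\sum_j\mu_jq_j^2=z^\top GWGz=u.$$
This yields (7) with $\omega=\sum_j\mu_j^2q_j^2/(1+\mu_ju)$. Finally, $0\le\omega\le\sum_j\mu_jq_j^2/u\le1$. ∎

**Lemma 2.** *We have $f_\mu(\mathbb Eu)\le n+2$. If $n\ge4$, then also $f_\mu\big(1/\mathbb E[1/u]\big)\ge n-3$.*

*Proof.* Taking $h(u)=u$ in (7) gives $\mathbb E[uf_\mu(u)]\le(n+2)\mathbb Eu$. The function $uf_\mu(u)$ is convex, so Jensen's inequality proves the first claim.

For the second, note that $\mathbb E[1/u]\le\mathbb E\|W\|\cdot\mathbb E\|z\|^{-2}<\infty$ and that $f_\mu(u)/u$ is bounded. Take $h(u)=1/(u+\delta)$ and let $\delta\downarrow0$. Dominated convergence gives
$$\mathbb E[f_\mu(u)/u]\ge(n-3)\,\mathbb E[1/u].$$
In the variable $\kappa=1/u$, the function $f_\mu(u)/u=\sigma^2+\sum_j\mu_j\kappa/(\kappa+\mu_j)$ is concave. With $\bar\kappa=\mathbb E\kappa$, Jensen's inequality gives $\bar\kappa f_\mu(1/\bar\kappa)\ge(n-3)\bar\kappa$. ∎

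### A.2 Proof of Theorem 1

Since $C_F(H)\preceq F=C_F(0)$, the lower bound is trivial for $n=0$ and the upper bound is trivial for $n\le3$.

Otherwise, work in an eigenbasis of $F^{1/2}SF^{1/2}$. The columns of $Z=XF^{1/2}$ are then $\sqrt{\mu_j}z_j$, and $C_F(X^\top X/\sigma^2)=F^{1/2}QF^{1/2}$ with
$$Q=(I+Z^\top Z/\sigma^2)^{-1}=I-Z^\top GZ.$$
For $i\ne j$, the entry $Q_{ij}$ is odd in $z_i$, so $\mathbb EQ$ is diagonal. By the Sherman–Morrison formula,
$$Q_{ii}=\frac1{1+\mu_iu_i},\qquad u_i=z_i^\top(W-\mu_iz_iz_i^\top)^{-1}z_i .$$
Apply Lemma 2 with $\mu_i$ deleted. The deletion lowers $f_F$ by an amount in $[0,1]$. Hence
$$\mathbb Eu_i\le t_F(n+3),\qquad 1/\mathbb E[1/u_i]\ge t_F(n-3).$$
Now $Q_{ii}$ is convex in $u_i$ and concave in $1/u_i$. Jensen's inequality gives
$$\frac1{1+\mu_it_F(n+3)}\le\mathbb EQ_{ii}\le\frac1{1+\mu_it_F(n-3)}.$$
Multiplying by $F^{1/2}$ on both sides completes the proof. ∎

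### A.3 Proofs of Theorem 2 and Corollary 3

The next two lemmas form the reduction of Pathak et al. (2024). Lemma 4 uses the prior from Appendix C of Anonymous (n.d.). We include the short proofs.

**Lemma 3.** *Let $H\succeq0$ be random with $\mathbb E\|H\|^2<\infty$. Let $F_*$ maximize $V(F)=\mathbb E\langle T,C_F(H)\rangle$ over $F\succeq0$ with $\operatorname{tr}F\le1$. Suppose $\|w\|\le1$, $\mathbb E[b\mid H]=Hw$ and $\operatorname{Cov}(b\mid H)\preceq H$. Then $\mathbb E\|C_{F_*}(H)b-w\|_T^2\le V(F_*)$.*

*Proof.* Put $A=C_{F_*}(H)$, $J=I-AH=(I+F_*H)^{-1}$, $\Gamma=\mathbb E[J^\top TJ]$ and $\gamma=\mathbb E\langle T,AHA\rangle$. The risk is at most $w^\top\Gamma w+\gamma$. By (2), $V(F_*)=\langle\Gamma,F_*\rangle+\gamma$.

The derivative of $C_F(H)=(I+FH)^{-1}F$ at $F_*$ in the direction $E$ is $JEJ^\top$. We may differentiate under the expectation because $\|I-C_F(H)H\|\le1+\|H\|$ on the feasible set. Optimality in the direction $E=ww^\top-F_*$ gives $w^\top\Gamma w\le\langle\Gamma,F_*\rangle$. ∎

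**Lemma 4.** *Let $H=X^\top X/\sigma^2$. If $F\succeq0$ and $\operatorname{tr}F\le2$, then $R_T^*(n)\ge\frac1{20}\mathbb E\langle T,C_F(H)\rangle$.*

*Proof.* By continuity we may assume $F\succ0$. In an eigenbasis of $F/2$, with eigenvalues $a_i^2$, give $w$ the density
$$\prod_i a_i^{-1}\cos^2\!\big(\pi w_i/(2a_i)\big)\,\mathbf 1\{|w_i|\le a_i\}.$$
It is supported in the unit ball and has Fisher information $2\pi^2F^{-1}$. Given $X$, the data have Fisher information $H$. The matrix van Trees inequality (Gill and Levit, 1995; Lemma 37 of Anonymous, n.d.) bounds the error second moment of any estimator below by the inverse of the sum of these two matrices. Conditionally on $X$, this inverse is
$$(2\pi^2F^{-1}+H)^{-1}\succeq C_F(H)/(2\pi^2).$$
Pair with $T$, take expectations, and use $2\pi^2<20$. ∎

*Proof of Theorem 2.* If $\operatorname{tr}F\le1$, then $f_F\le f$, and so $t_F\ge t$. Lemma 3 with $b=X^\top y/\sigma^2$, followed by Theorem 1, gives the upper bound.

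For the lower bound, put $s=t(n+3)$. Let $F_S$ and $F_T$ attain $\Phi_S(s)$ and $\Phi_T(s)$, and let $F=F_S+F_T$. Then $f_F(s)\ge f(s)=n+3$, so $t_F(n+3)\le s$. Theorem 1 gives
$$\mathbb E\langle T,C_F(H)\rangle\ge\langle T,C_F(sS)\rangle\ge\Phi_T(s).$$
Apply Lemma 4. ∎

*Proof of Corollary 3.* For $n\ge6$, (6) gives
$$t(n-3)\ge\frac{n-3}{20L^*(n-6)}\ge\frac n{40L^*(n-6)},\qquad t(n+3)\le\frac{n+3}{L^*(n+6)}\le\frac{3n}{2L^*(n+6)}.$$
Combine these with Theorem 2 and (4). ∎

## B PROOFS OF THE EMERGENCE ANALYSIS IN SECTION 5

The map $F\mapsto\langle S,C_F(S)\rangle$ is concave and invariant under sign changes of the coordinates. It is therefore maximized at a diagonal matrix. Lagrange duality then gives Pinsker's formula
$$\varphi_S(s)=\max_{g_i\ge0,\ \sum g_i\le s}\ \sum_i\frac{\lambda_ig_i}{1+\lambda_ig_i}=\min_{y\ge0}\Big\{sy^2+\sum_i\big(1-y/\sqrt{\lambda_i}\big)_+^2\Big\}. \tag{10}$$

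### B.1 Proof of Theorem 4

The function $f(s)=\sigma^2s+\varphi_S(s)$ is concave and increasing, so $t$ is convex. By (5), $\kappa\mapsto f(1/\kappa)$ is a supremum of convex decreasing functions. Its inverse $1/t$ is therefore convex.

Conversely, let $g=\theta^{-1}$. Then $g$ is concave and $g(1/\kappa)$ is convex in $\kappa$. The two properties force the one-sided derivatives of $g$ to agree, so $g$ is $C^1$ on $(0,\infty)$. The second says that $s^2g'(s)$ is nondecreasing. Redefine $g$ beyond $\theta(N)$ by holding $s^2g'(s)$ constant. Both properties persist, and $g$ becomes bounded.

Put $\chi(y)=\sup_{s\ge0}\{g(s)-sy^2\}$. By concavity,
$$g(s)=\inf_{y\ge0}\{sy^2+\chi(y)\}.$$
We claim that $\chi$ is convex. It is locally Lipschitz on $(0,\infty)$, with $\chi'(y)=-2y\,s(y)$ almost everywhere, where the maximizer $s(y)$ is nonincreasing. When $s(y)>0$ we have $g'(s(y))=y^2$, so $y\,s(y)=\sqrt{s(y)^2g'(s(y))}$. This is nonincreasing in $y$, which proves the claim.

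Since $\chi$ is bounded, convex and decreases to zero, it is a finite-mass mixture of the functions $(1-ay)_+$ with $a>0$. In quantile form,
$$\chi(y)=\int_0^m(1-a(r)y)_+\,dr,$$
where $m=\sup g\ge N$ and $a(\cdot)$ is positive and nondecreasing. Take $\lambda_i=a(i)^{-2}$ for the integers $1\le i<m$. The integrand is nonincreasing in $r$ and lies in $[0,1]$, so
$$\chi(y)-1\le\sum_i(1-a(i)y)_+\le\chi(y).$$
Now use $(1-2x)_+\le(1-x)_+^2\le(1-x)_+$ in (10). This gives $g(s/4)-1\le\varphi_S(s)\le g(s)$. With $\sigma^2=1/\theta(N)$ we obtain $f(\theta(n-1))\le n\le f(4\theta(n+1))$. ∎

### B.2 Proof of Theorem 5

Let $P$ project onto a set $U$ of coordinates. Taking $A=P(sS)^{-1}$ in (2) gives
$$\Phi_T(s)\le\|(I-P)T(I-P)\|+\frac1s\sum_{i\in U}\frac{T_{ii}}{\lambda_i}. \tag{11}$$

**From $T$ to $\nu$.** Let $\tilde\varphi$ interpolate $\varphi_T$ linearly between the points of $\{0\}\cup\mathcal B$, and be constant after the last one. It is concave and nondecreasing. Hence $\tilde\varphi(s)=s\Psi_\nu(s)$ for some $\nu$, and $\tilde\varphi\le\varphi_T$. It remains to show that $\varphi_T\le4\tilde\varphi$.

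Let $b<b'$ be consecutive points of $\mathcal B$. If $b'\le2b$, then $\varphi_T\le2\varphi_T(b)\le2\tilde\varphi$ on $[b,b']$.

Suppose instead that $b'>2b$, and let $k$ count the indices with $1/\lambda_i\le b$. A subset representing $b$ must contain all of these indices, since adding a missing one would give a point of $\mathcal B$ in $(b,2b]$. Thus $[b,b']=[\sum_{i\le k}1/\lambda_i,\ 1/\lambda_{k+1}]$. The first and last intervals also have this form, with $k=0$ and $k=d$, where $1/\lambda_{d+1}=\infty$.

On such an interval, let $\alpha$ be the norm of the block of $T$ on the coordinates above $k$, and let $\beta=\sum_{i\le k}T_{ii}/\lambda_i$. Then:

- By (11), $\varphi_T(s)\le\alpha s+\beta$.
- The choice $F=\operatorname{diag}(1/(s\lambda_i))_{i\le k}$ gives $\varphi_T(s)\ge\beta/2$.
- The choice $F=vv^\top$, with $v$ a top unit eigenvector of that block, gives $\varphi_T(s)\ge\alpha s/2$.

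So $\varphi_T$ is at least the affine function $(\alpha s+\beta)/4$, and hence so is $\tilde\varphi$. This proves $\varphi_T\le4\tilde\varphi$.

**From $\nu$ to $T$.** For each integer $j$ such that $\mathcal B$ meets $[2^j,2^{j+1})$, choose a set $I_j$ with $b_j=\sum_{i\in I_j}1/\lambda_i$ in that interval. Let $j(i)$ be the least $j$ with $i\in I_j$. Define a diagonal $T$ by $T_{ii}=\nu([2^{j(i)},\infty))$, with $T_{ii}=0$ if $i$ lies in no $I_j$.

Fix $s>0$ and let $U=\bigcup_{2^j\le s}I_j$. Then
$$\Sigma:=\sum_{i\in U}\frac{T_{ii}}{\lambda_i}=\int\sum_{i:\,2^{j(i)}\le\min\{b,s\}}\frac1{\lambda_i}\ d\nu(b).$$
The inner sum is at most $4\min\{b,s\}$, and it is at least $b/2$ when $b\le s$. Outside $U$ we have $T_{ii}\le\nu((s,\infty))$. So (11) gives $\Phi_T\le5\Psi_\nu$.

For the lower bound, $F=\operatorname{diag}(1/(4s\lambda_i))_{i\in U}$ is feasible and gives
$$\Phi_T(s)\ge\frac\Sigma{5s}\ge\frac1{10}\int_{b\le s}\frac bs\,d\nu(b).$$
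If $\nu$ has an atom above $s$, let $j$ be the dyadic index of the smallest one. Then $b_j>s/2$, and $T_{ii}\ge\nu((s,\infty))$ on $I_j$. The choice $F=\operatorname{diag}(1/(b_j\lambda_i))_{i\in I_j}$ gives
$$\Phi_T(s)\ge\frac{b_j}{b_j+s}\,\nu((s,\infty))\ge\tfrac13\nu((s,\infty)).$$
Adding the two bounds gives $\Psi_\nu\le13\Phi_T$. ∎

### B.3 Proof of Corollary 6

By (10), $\varphi_S(s)\asymp\min\{s,s^{1/(1+a)},d\}$. Hence $t(n\pm3)\asymp\theta(n)$ on the stated range. Theorem 2 gives $L^*(n)\asymp n/\theta(n)$ and $R_T^*(n)\asymp\Phi_T(\theta(n))$. The last sequence has both monotonicity properties by (4).

Conversely, given $r$, the function $\varphi(s)=\min_nr(n)(\theta(n)+s)$ is concave and nondecreasing. The monotonicity properties give $\theta(n)r(n)\le\varphi(\theta(n))\le2\theta(n)r(n)$. Interpolate $\varphi$ on $\mathcal B$ as in B.2, with value $0$ at the origin. The result is $s\Psi_\nu(s)$ for some $\nu$.

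We have $\min\mathcal B\asymp1$ and $\max\mathcal B\asymp d^{1+a}$. By the description of gaps in B.2, consecutive points of $\mathcal B$ have bounded ratio. Therefore $\Psi_\nu(\theta(n))\asymp r(n)$, and Theorem 5 supplies $T$. ∎

### B.4 Proof of Theorem 7

Put $m=n-3$, $m'=n+\Delta+3$ and $\varepsilon=(m'-m)/m$. Since $16\le\Delta\le n$, we have $\varepsilon\le2\Delta/n\le 2$.

**(a)** Let $s=t(m)$ and $K=t(m')/s$. By Theorem 2 and (4), it suffices to show $K\le16(1+\rho\Delta^2/n^2)$. We may assume $K\ge2$.

Let $F$ attain $\Phi_S(s)$, with $\mu_j$ as in (5). Put $p_j=s\mu_j/(1+s\mu_j)$ and $x=\sum_jp_j/(\sigma^2s)$. Then $m=f_F(s)=\sigma^2s(1+x)$. Since $\sum_jp_j/(1-p_j)=s\operatorname{tr}(SF)\le s\lambda_1$, the Cauchy–Schwarz inequality gives $\sum_jp_j(1-p_j)\ge\sigma^2s\,x^2/\rho$. Therefore
$$\varepsilon m\ge f_F(Ks)-f_F(s)\ge\Big(1-\frac1K\Big)\Big(K\sigma^2s+\sum_jp_j(1-p_j)\Big)\ge\frac{\sigma^2s}2\Big(K+\frac{x^2}\rho\Big).$$
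Thus $K+x^2/\rho\le2\varepsilon(1+x)$. If $x\le1$, then $K\le4\varepsilon\le8$. If $x>1$, then $2x\sqrt{K/\rho}\le4\varepsilon x$, so $K\le4\varepsilon^2\rho\le16\rho\Delta^2/n^2$.

**(b)** Let $k=n+\lfloor\Delta/2\rfloor$, $s_1=4k^2/\Delta$ and $s_2=\rho\Delta/4$. Take
$$S=\operatorname{diag}(I_k,1/s_1),\qquad\sigma^2=1/\rho,\qquad T=e_{k+1}e_{k+1}^\top.$$
Every feasible $F$ satisfies $F\preceq I$, and $F=T$ is feasible. Hence $\Phi_T(s)=1/(1+s/s_1)$. By the first formula in (10),
$$k-k^2/s\le f(s)\le s/\rho+k+1 .$$
As $\Delta\ge16$, this gives $f(s_1)\ge n+3$ and $f(s_2)\le n+\Delta-3$. Theorem 2 yields $R_T^*(n)\ge\Phi_T(s_1)/20=1/40$ and $R_T^*(n+\Delta)\le\Phi_T(s_2)$. Finally, $s_2/s_1=\rho\Delta^2/(16k^2)$ and $k\le3n/2$.

**(c)** By Theorem 4, $\kappa=1/t$ is convex. So $\kappa(m)-\kappa(m')\le2\varepsilon\,\kappa(m/2)$. Multiplying by $m$ gives $\ell_m\le\ell_{m'}+4\varepsilon\,\ell_{m/2}$. Use $\ell_{m/2}\le\ell_0=L^*(0)$ and (6). ∎

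## C PROOFS OF THE SEPARATIONS IN SECTION 6

### C.1 Proof of Theorem 8

Put
$$Y_k=Sv_k-g_k=Sw+\xi_k,\qquad\xi_k=(S-x_kx_k^\top)(v_k-w)+\epsilon_kx_k .$$
By induction, the linear functions of $g_1,\dots,g_k$ with deterministic matrix coefficients are exactly such functions of $Y_1,\dots,Y_k$. Each $\xi_k$ has mean zero given $w$ and the past.

**Lower bound.** Draw $w\sim N(0,F)$. Then $w,\xi_1,\dots,\xi_n$ are uncorrelated. Let $U_k=\mathbb E(v_k-w)(v_k-w)^\top$ and $c_k=\sigma^2+\langle S,U_k\rangle$. The Gaussian fourth-moment formula gives
$$\Xi_k:=\mathbb E\xi_k\xi_k^\top=c_kS+SU_kS\succeq c_kS.$$
By the Gauss–Markov theorem, any linear estimate of $w$ from $Y_1,\dots,Y_k$ has error second moment at least
$$C_F\Big(\sum_{j\le k}S\,\Xi_j^{-1}S\Big)\succeq C_F(s_kS),\qquad s_k=\sum_{j\le k}1/c_j .$$
Applied to $v_{k+1}$, this gives $c_{k+1}\ge\ell_F(s_k)$. Since $\ell_F$ is nonincreasing, $\int_{s_k}^{s_{k+1}}\ell_F\le1$. Hence $\int_0^{s_n}\ell_F\le n$.

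Now put $s=4\tau(2n)$. Let $F_0$ attain $\Phi_T(s)$, and for $j\ge1$ let $F_j$ attain $\Phi_S(4^{-j}s)$. Take $F=\sum_{j\ge0}2^{-j}F_j$, so that $\operatorname{tr}F\le2$. For $j\ge1$ and $r\ge2^{-j}s$ we have $rF\succeq4^{-j}sF_j$, and so $f_F(r)\ge f(4^{-j}s)$. Therefore
$$\int_0^s\ell_F=\int_0^s\frac{f_F(r)}r\,dr\ \ge\ \ln2\sum_{j\ge1}f(4^{-j}s)\ \ge\ \frac12\int_0^{s/4}\frac{f(r)}r\,dr=n .$$
Thus $s_n\le s$. The risk averaged over the prior is then at least $\langle T,C_F(sS)\rangle\ge\Phi_T(s)\ge\Phi_T(\tau(2n))/4$.

Given the covariates, the error of the method is linear in $(w,\epsilon_1,\dots,\epsilon_n)$. Its risk at $w$ is therefore $w^\top\Gamma w+\gamma$ with $\Gamma\succeq0$ and $\gamma\ge0$. Since $\operatorname{tr}F\le2$, the average risk is at most twice the supremum over the unit ball. This proves the lower bound.

**Upper bound.** We work under the conditions of Remark 2 with $\psi\ge1$. Gaussian covariates have $\psi=3$. Let $A_T(s)$ be the matrix $C_{F_*}(H)$ from Lemma 3 for the deterministic choice $H=sS$. Starting from $s_0=0$ and $b_0=0$, run
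$$v_k=A_S(s_{k-1})b_{k-1},\qquad\eta_k=\frac1{\psi\,\ell(s_{k-1})},\qquad b_k=b_{k-1}+\eta_kY_k,\qquad s_k=s_{k-1}+\eta_k .$$
Output $A_T(s_n)b_n$.

Fix $w$ in the unit ball. Clearly $\mathbb Eb_k=s_kSw$. We show by induction that $\operatorname{Cov}b_k\preceq s_kS$. If this holds at $k-1$, Lemma 3 gives $\mathbb E\|v_k-w\|_S^2\le\Phi_S(s_{k-1})$. Hence
$$\operatorname{Cov}\xi_k\preceq\big(\sigma^2+\psi\Phi_S(s_{k-1})\big)S\preceq S/\eta_k,$$
which proves the claim at $k$. By Lemma 3, the final risk is at most $\Phi_T(s_n)$.

It remains to bound $s_n$. For $D=C_F(sS)$ we have
$$C_F((s+\eta)S)=C_D(\eta S)\succeq D/(1+\eta\langle S,D\rangle).$$
Choosing $F$ to attain $\Phi_S(s_{k-1})$ gives $\ell(s_k)\ge\ell(s_{k-1})/(1+1/\psi)$. So $\int_{s_{k-1}}^{s_k}\ell\ge1/(\psi+1)$, and $s_n\ge\tau(n/(\psi+1))$. ∎

### C.2 Proof of Theorem 9

Taking $T=S$ gives $K_{\rm src}\le K_{\rm tgt}$, because adding $\sigma^2$ to both terms of a ratio that is at least one cannot increase it.

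**SGD misses every collapse.** Let $m=\max\{n-3,1/2\}$. Rank-one choices of $F$ show that $f(1/\lambda_1)\ge1/2$ and $\Phi_T(1/\lambda_1)\ge\|T\|/2$. Together with Theorem 2, this gives $R_T^*(n)\le2\Phi_T(t(m))$ for all $n\ge0$. Moreover,
$$\int_{t(m)}^{e^{28}t(m)}\frac{f(s)}s\,ds\ge28m\ge4n+2,$$
so $\tau(4n+2)\le e^{28}t(m)$. Theorem 8 and (4) now give
$$R_T^*(n)\le16e^{28}R_T^{\rm SGD}(2n+1).$$
Dividing by $R_T^*(2n+1)$ shows that $K_{\rm tgt}\le CK_{\rm sgd}$.

**Without a collapse, SGD is optimal.** For real $m>0$, let $j=\max\{\lfloor m\rfloor-3,0\}$, so that $m<j+4$. Using (6), the identity $\ell_0=L^*(0)$, and four applications of the definition of $K_{\rm src}$, we get
$$\ell_m\le20L^*(j)\le20K_{\rm src}^4L^*(16j+15)\le20K_{\rm src}^4\,\ell_{2m}.$$
Thus $t(2m)\le\Lambda t(m)$ for all $m>0$. Equivalently, $f(s/\Lambda)\le f(s)/2$ for all $s$. Summing over the intervals $[s\Lambda^{-i-1},s\Lambda^{-i}]$ gives
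$$\int_0^s\ell\le2f(s)\ln\Lambda .$$
Hence $\tau(n/4)\ge t\big(n/(8\ln\Lambda)\big)$. For $n\ge1$, repeated doubling gives
$$t(n+3)\le t(4n)\le\Lambda^{6+\log_2\ln\Lambda}\,\tau(n/4).$$
Theorems 2 and 8, together with (4), give the stated bound on $K_{\rm sgd}$. For $n=0$ the two risks coincide. ∎
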